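# The Price of an Unknown Support in Graph Spectral Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract**

A guiding principle of Compressed Sensing (CS) is that not knowing the support of a signal costs only a logarithmic factor in the number of measurements. We prove that this principle fails for the partial Graph Fourier ensemble, whatever the decoder. There are graphs and supports of size $K$ on which an oracle that knows the support needs $O(K\ln K)$ random vertices, with noise amplification arbitrarily close to one, while every nonadaptive scheme that does not know it needs $K^{1+c}$ exact samples. We then describe the situation on all graphs. The price is at most $O(K\ln N)$ when signals keep a fixed fraction above one half of their energy on vertices of low leverage. At exactly one half it can be of order $N$. With adaptive sampling it is polylogarithmic for every fixed positive fraction.

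## 1 Introduction

Suppose that an $N\times N$ orthogonal matrix has entries of size $O(1/\sqrt N)$. Then a $K$-sparse vector can be recovered from $O(K\ln N)$ of its rows, chosen at random [1, 2], and one more logarithm gives recovery of all such vectors at once [3]. An oracle that is told the support needs at least $K$ rows, so knowing the support is worth very little.

Zhu and Rabbat [4] asked whether the Graph Fourier Transform (GFT), the eigenbasis $U$ of a graph Laplacian, can be used in the same way. Its rows correspond to vertices, and its entries can be close to 1. They observed that the conditioning of the sampled matrix on a support $T$ depends only on the columns in $T$. They treated the other columns by a growth condition on their coherence.

The literature on unbounded bases offers three kinds of hypotheses:

1. A pointwise bound on all columns, through weights or an integrable envelope [5, 6].
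2. A small-ball condition on all sparse vectors [7].
3. A bound on the largest *leverage* $\ell_T(v)=\sum_{j\in T}U_{vj}^2$ of the support.

The third is the closest to this report. With $\Lambda=N\max_v\ell_T(v)$, the oracle succeeds from $O(\Lambda\ln K)$ samples [8, 9]. Adcock, Boyer and Brugiapaglia [9] show that $\ell_1$ decoding matches this bound up to logarithms, given random signs and a condition on the remaining columns.

However, $\Lambda$ is only an upper estimate of what the oracle needs. A peak at a single vertex can make it of order $N$, although the oracle may ignore that vertex. We therefore use the following notion.

**Definition 1.** Let $G_T=\{v: N\ell_T(v)\le m\}$. The support $T$ is *$(m,\kappa)$-observable* if
$$\sum_{v\in G_T}(Ux)(v)^2\ge\kappa\|x\|_2^2\quad\text{for every } x \text{ supported on } T.$$

Up to a factor $O(\ln K)$ and an arbitrarily small change in $\kappa$, the least such $m$ is the number of random samples that the oracle needs to reach noise amplification $\kappa^{-1/2}$ (Lemma 4.1). No condition is placed on the columns outside $T$. The question becomes: whenever the oracle succeeds, can one succeed without it from about as many samples?

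We show that one cannot, even when $\kappa$ is close to 1. The earlier obstacles that we know of concern a particular decoder, such as $\ell_1$ minimization [7], or a logarithmic factor [10]. The obstacle here is polynomial and applies to all decoders. We also find the exact range of $\kappa$ in which the loss stays polynomial, and we prove that adaptive sampling removes it.

## 2 Notation and Definition

The GFT of a weighted graph on $N\ge2$ vertices is a real orthogonal matrix $U$ with columns $u_j$. It is known to the decoder. The norm $\|\cdot\|$ is Euclidean, $x_T$ is the restriction of $x$ to $T$, and $C$ denotes absolute constants. The *partial Graph Fourier ensemble* is
$$A=\sqrt{N/M}\;U_\Omega,$$
where $U_\Omega$ consists of $M$ independent, uniformly chosen rows of $U$. We write $A_T$ for its columns in $T$.

**Definition 2.** For $m\ge1$ and $0<\kappa\le1$, $\mathbb O(K,m,\kappa)$ is the set of vectors supported on an $(m,\kappa)$-observable set of size at most $K$.

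Subsets of observable sets are observable. Taking a trace in Definition 1 gives $\kappa|T|\le m$, so we may always assume $K\le m/\kappa$.

**Definition 3.** A scheme reads the values of a signal at some vertices and returns an estimate $x^*$. It may be randomized and has unlimited computing time. It is *nonadaptive* if the vertices are chosen, by any rule, before any value is seen. It *recovers* a set if, for each unit vector $x$ in the set, exact samples of $Ux$ give $\|x^*-x\|\le1/2$ with probability at least $2/3$.

## 3 Main Result

**Theorem 3.1.**

*(a) For every $\kappa<1$ there are $c,C_\kappa>0$ with the following property. For infinitely many $K$, there is a graph with $N\le C_\kappa K^2$ vertices on which every nonadaptive scheme that recovers $\mathbb O(K,C_\kappa K,\kappa)$ uses at least $K^{1+c}$ samples.*

*(b) Let $\kappa=\frac12+\Delta$ with $\Delta>0$. On every graph, if*
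$$M\ge C\Delta^{-3}m\left(K\ln\frac N\Delta+\ln\frac1\delta\right),\tag{1}$$
*then the following holds with probability at least $1-\delta$. For all $x\in\mathbb O(K,m,\kappa)$ and all $y=Ax+e$, a minimizer $x^*$ of $\|Az-y\|$ over $z\in\mathbb O(K,m,\kappa)$ satisfies $\|x^*-x\|\le8\Delta^{-1/2}\|e\|$.*

*(c) For infinitely many $N$, there is a graph on which every nonadaptive scheme that recovers $\mathbb O(1,1,\frac12)$ uses at least $N/12$ samples.*

*(d) Let $0<\epsilon,\delta<\frac12$ and $L=\lceil C_0\kappa^{-1}\ln N\rceil$, where $C_0$ is a large absolute constant. On every graph there is an adaptive scheme that reads at most*
$$mL^{19}\ln^2\frac1{\epsilon\delta}$$
*values of $Ux+e$ and has the following property. For each $x\in\mathbb O(K,m,\kappa)$ with $\|x\|\le1$ and each $e$ with $\|e\|\le\epsilon/(2L^2)$, it achieves $\|x^*-x\|\le\epsilon$ with probability at least $1-\delta$.*

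Part (a) is the central statement. In that example the oracle needs $O(K\ln K)$ random samples and $\ln N=O(\ln K)$, so no logarithmic oversampling can replace the oracle. Parts (b) and (c) show that one half is the exact threshold for a polynomial price. By (d), the price is due to choosing the vertices in advance. In contrast, adaptivity brings little for classical Fourier measurements [11].

The proof of (a) turns a code with local Hadamard structure into an orthogonal matrix. Such codes underlie the Cayley high-dimensional expanders of Golowich [12]. The idea of obtaining them at polynomial length, from functions that are affine along directions supplied by an algebraic curve, is due to Mao [13]. We claim no novelty for that step and prove the version we need in full, using minors as in affine Grassmann codes [14].

The proof of (d) combines the $\ell_2$ sampling estimator of [15] with an entropy budget of the kind used in [16]. Part (b) is a small-ball argument in the spirit of [7].

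## 4 Proof

We first justify Definition 1. Part (i) of the next lemma is an application of [17]. Part (ii) uses a rank-one resolvent update, as in [18].

**Lemma 4.1.** *Let $|T|=K$ and $0<\epsilon,\delta<1$.*

*(i) If $T$ is $(m,\kappa)$-observable and $M\ge2\epsilon^{-2}\kappa^{-1}m\ln(K/\delta)$, then $A_T^\top A_T\succeq(1-\epsilon)\kappa I$ with probability at least $1-\delta$.*

*(ii) If $\kappa\le1$ and $A_T^\top A_T\succeq\kappa I$ with probability at least $1-\epsilon$, then $T$ is $(\epsilon^{-3}M,\ \kappa-7\epsilon)$-observable.*

*Proof.* Write $\Sigma=A_T^\top A_T=\frac1M\sum_ia_ia_i^\top$, where $\mathbb E a_ia_i^\top=I$ and $\|a_i\|^2=N\ell_T(v_i)$.

(i) The matrix Chernoff inequality [17] concerns independent $K\times K$ matrices $0\preceq X_i\preceq RI$ with $\sum\mathbb EX_i\succeq\kappa I$. It states that $\sum X_i\succeq(1-\epsilon)\kappa I$, except with probability $Ke^{-\epsilon^2\kappa/(2R)}$. Apply it to $X_i=a_ia_i^\top1\{v_i\in G_T\}/M$ with $R=m/M$.

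(ii) Put $a=a_1$, $\Sigma'=\Sigma-aa^\top/M$, $Z=(I+\epsilon^2\Sigma)^{-1}$ and $Z'=(I+\epsilon^2\Sigma')^{-1}$. The Sherman–Morrison formula gives $Za=\omega Z'a$, where
$$\omega=(1+\epsilon^2a^\top Z'a/M)^{-1}\le1.$$
For a unit vector $x$, the hypothesis and the symmetry of the samples give
$$\kappa-2\epsilon\le\frac{(1-\epsilon)\kappa}{1+\epsilon^2\kappa}\le\mathbb E\,x^\top Z\Sigma x=\mathbb E\,\omega\langle Z'x,a\rangle\langle a,x\rangle.\tag{2}$$

The matrix $\Gamma=I-Z'$ is independent of $a$, and $0\preceq\Gamma\preceq I$ and $\mathbb E\Gamma\preceq\epsilon^2I$. By Cauchy–Schwarz, replacing $Z'x$ by $x$ changes the right side of (2) by at most $(\mathbb E\|\Gamma x\|^2)^{1/2}\le\epsilon$.

Now fix $a$ with $\|a\|^2>\epsilon^{-3}M$. By Markov's inequality, $a^\top Z'a\ge\|a\|^2/2$ except with probability $2\epsilon^2$, and in that case $\omega\le2\epsilon$. Hence $\mathbb E[\omega\mid a]\le4\epsilon$. It follows that
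$$\mathbb E\,\langle a,x\rangle^21\{\|a\|^2\le\epsilon^{-3}M\}\ge\kappa-7\epsilon.\qquad\square$$

The next lemma allows us to prove lower bounds with arbitrary orthogonal matrices.

**Lemma 4.2.** *Let $U$ be orthogonal, with rows indexed by $V$. There is a weighted graph on $V\times\{\pm1\}$ whose Laplacian has simple spectrum and has each vector $(v,\sigma)\mapsto\sigma u_j(v)/\sqrt2$ as an eigenvector.*

*Proof.* These vectors are orthonormal and orthogonal to the constant vector. Complete them to an orthonormal basis that contains the normalized constant vector. Give that vector the eigenvalue $0$, and give the others distinct eigenvalues close to $1$. If the latter were all equal to $1$, every off-diagonal entry of the resulting matrix would be $-1/(2|V|)$. So the off-diagonal entries are negative and the row sums are zero, and the matrix is a Laplacian. □

This doubles $N$ and halves every leverage, so observability is preserved. Reading $(v,\sigma)$ is equivalent to reading $v$.

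We now construct the code.

**Lemma 4.3.** *Let $b\ge4$ and $n=2^b$. For infinitely many $K$, there are a finite set $\mathcal P$, a list $\mathcal B$ of $K$ injective maps $\beta:\mathbb F_2^b\setminus\{0\}\to\mathcal P$, and a set $\mathcal C$ of functions $s:\mathcal P\to\mathbb F_2$ such that:*

1. *Each $s\circ\beta$ is the restriction of a linear form on $\mathbb F_2^b$.*
2. *There is a symmetric stochastic matrix $W$ on $\mathcal P$ whose eigenvalues on mean-zero vectors are at most $1/n$. For distinct nonzero $a,a'$ and uniform $\beta\in\mathcal B$,*
$$P(\beta(a)=p,\ \beta(a')=p')=W(p,p')/|\mathcal P|.$$
3. *$\log_2|\mathcal C|\ge K^{1/(8b+24)}$.*

*Proof.* Let $q=(8n)^2=2^{2b+6}$. Since $q$ is a square, there are curves over $\mathbb F_q$ of genus $g\to\infty$ with $(\sqrt q-1+o(1))g$ rational points [19]. Take $g$ large and single out a rational point $O$. The number of other rational points lies between $4ng$ and $8ng$. We index them by $i$.

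By Riemann–Roch, the space $\mathcal L(2gO)$ has dimension $g+1$. Let $w_i\in\mathbb F_q^{g+1}$ list the values of a basis of this space at the point $i$. A nonzero function in it has at most $2g$ zeros, so the $w_i$ span $\mathbb F_q^{g+1}$. Choose the basis so that the standard unit vectors are among the $w_i$.

Let $H$ be the $\mathbb F_q$-span of the matrices $w_iw_i^\top$. It contains all diagonal matrices. For a linear functional $\xi$ on $H$, the numbers $\xi(w_iw_i^\top)$ are the values of a function in $\mathcal L(4gO)$. Hence $\dim H\le3g+1$. Moreover, a nonzero $\xi$ vanishes on at most $4g$ of the matrices $w_iw_i^\top$, which is a fraction at most $1/n$ of them.

Let $\mathcal F$ be the $\mathbb F_q$-span of the principal minors, viewed as functions on $H$. On diagonal matrices these minors are the multilinear monomials, so $\dim\mathcal F=2^{g+1}$. A determinant is affine along a rank-one direction. Thus for $F\in\mathcal F$,
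$$F(X+tw_iw_i^\top)=F(X)+tF_i(X)\qquad(t\in\mathbb F_q)\tag{3}$$
for some $F_i(X)\in\mathbb F_q$.

Set $\mathcal P=H\times\mathbb F_q^*$. Let $\mathcal C$ consist of the functions $s_F(X,\alpha)=\mathrm{Tr}(\alpha F(X))$ with $F\in\mathcal F$, where $\mathrm{Tr}$ is the trace to $\mathbb F_2$. Distinct $F$ give distinct $s_F$.

The list $\mathcal B$ has one map for each $(X,i,\phi,\psi)$, where $X\in H$, the maps $\phi,\psi:\mathbb F_2^b\to\mathbb F_q$ are $\mathbb F_2$-linear, and $\phi$ is injective. The map is
$$\beta(a)=\left(X+\frac{\psi(a)}{\phi(a)}w_iw_i^\top,\ \phi(a)\right).$$
It is injective because $\phi$ is. By (3),
$$s_F(\beta(a))=\mathrm{Tr}\big(\phi(a)F(X)+\psi(a)F_i(X)\big),$$
which proves 1.

Distinct nonzero $a,a'$ are linearly independent over $\mathbb F_2$. So $\beta(a)$ is uniform on $\mathcal P$, and $\beta(a')$ is obtained from it by two independent moves:

- The matrix receives the increment $tw_iw_i^\top$, with $t$ and $i$ uniform. At the character $(-1)^{\mathrm{Tr}\,\xi(X)}$, this walk has eigenvalue $P_i(\xi(w_iw_i^\top)=0)$, which lies in $[0,1/n]$ for $\xi\ne0$.
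- The scalar is replaced by a uniform different element of $\mathbb F_q^*$. This walk has eigenvalues $1$ and $-1/(q-2)$.

The tensor product $W$ of these two walks satisfies 2.

Finally, for large $g$ we have $K\le q^{3g+1}\cdot8ng\cdot q^{2b}\le q^{4g}=2^{(8b+24)g}$, while $\log_2|\mathcal C|\ge2^g$. This proves 3. □

Let $\mathcal I=\mathcal B\times\mathbb F_2^b$, a set of size $nK$. For $s\in\mathcal C$ define
$$T_s=\{(\beta,\lambda)\in\mathcal I:\ s(\beta(a))=\lambda\cdot a\text{ for all }a\ne0\},\qquad x_s=1_{T_s}/\sqrt K.$$
The set $T_s$ has exactly one element for each $\beta$, so $x_s$ is a $K$-sparse unit vector. The key step is to find a single contraction that is constant on all the squares $T_s\times T_s$.

**Lemma 4.4.** *There is a symmetric matrix $Q$ on $\mathcal I$, of operator norm at most $1$, such that for every $s\in\mathcal C$:*

1. *All entries of $Q$ in $T_s\times T_s$ equal $1/K$, and $Qx_s=x_s$.*
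2. *If $z$ is supported on $T_s$ and $z\perp x_s$, then $\|Qz\|^2\le\frac4n\|z\|^2$.*

*Moreover, $\langle x_s,x_{s'}\rangle\le4/n$ for $s\ne s'$.*

*Proof.* Each $p\in\mathcal P$ lies in the image of $\rho=K(n-1)/|\mathcal P|$ maps. Each pair $p\ne p'$ lies in the image of $\rho(n-2)W(p,p')$ maps. Define
$$e_p(\beta,\lambda)=\begin{cases}(-1)^{\lambda\cdot a}/\sqrt{\rho n}&\text{if }\beta(a)=p,\\0&\text{if $p$ is not in the image of }\beta,\end{cases}\qquad\bar e_p=|e_p|.$$

Let $\mathcal E$ be the space of vectors that depend on $\beta$ only. Let $E$ be the projection onto $\mathcal E$, and $E_0$ the projection onto the constants. By orthogonality of characters, the $e_p$ are orthonormal and orthogonal to $\mathcal E$. Hence $\Pi=\sum_pe_pe_p^\top$ is a projection onto a subspace of $\mathcal E^\perp$.

The vectors $\bar e_p$ lie in $\mathcal E$, their sum is constant, and their Gram matrix is $I+(n-2)W$. So $\bar\Pi=\sum_p\bar e_p\bar e_p^\top$ vanishes on $\mathcal E^\perp$ and has eigenvalue $n-1$ on the constants. Its other eigenvalues $\mu$ satisfy
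$$0\le\mu\le1+\frac{n-2}n=\frac{2(n-1)}n.\tag{4}$$

Set
$$Q=nE_0+\frac n{n-1}(\Pi-\bar\Pi)+\frac1{n-1}(nE-I).\tag{5}$$
This matrix preserves the four mutually orthogonal subspaces below, and its eigenvalues on them are as follows.

| Subspace | Eigenvalue |
|---|---|
| constants | $n-n+1=1$ |
| rest of $\mathcal E$ | $1-\frac{n\mu}{n-1}\in[-1,1]$, by (4) |
| range of $\Pi$ | $1$ |
| rest of $\mathcal E^\perp$ | $-\frac1{n-1}$ |

Thus $Q$ has norm at most $1$.

On $T_s$ we have $e_p=(-1)^{s(p)}\bar e_p$, so $\Pi-\bar\Pi$ vanishes on $T_s\times T_s$. So does $nE-I$, whose nonzero entries join two different elements with the same $\beta$. Only $nE_0$ remains, and its entries are $1/K$. Hence $Qx_s$ agrees with $x_s$ on $T_s$. Since $\|Qx_s\|\le1$, it vanishes elsewhere. This proves 1.

Let $z$ be as in 2. Then $\|Ez\|^2=\|z\|^2/n$, and $Ez$ is orthogonal to the constants. By (4),
$$\|\Pi z\|^2=z^\top\bar\Pi z\le2\|Ez\|^2.$$
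Therefore
$$\|Qz\|^2\le\left(\frac1n+\frac2n+\frac1{(n-1)^2}\right)\|z\|^2\le\frac4n\|z\|^2.$$

For the last claim, put $\theta=\langle x_s,x_{s'}\rangle$. Every point is in the image of some $\beta$, so $\theta<1$. The vector $z=(x_{s'})_{T_s}-\theta x_s$ is as in 2, and $Qz$ vanishes on $T_s$ by 1. Hence
$$\theta(1-\theta)=\|z\|^2=\langle z,x_{s'}\rangle=\langle Qz,x_{s'}\rangle\le\sqrt{4/n}\,\|z\|\sqrt{1-\theta}.$$
This gives $\theta\le4/n$. □

**Theorem 4.5.** *Let $r\ge K$ be a power of two and $d=\log_2|\mathcal C|$, with $K$ large. There is an orthogonal matrix of order $N=2rnK$ for which every nonadaptive scheme that recovers $\mathbb O(K,2rn,1-4/n)$ uses more than $rd/8$ samples.*

*Proof.* Let $D=(I-Q^2)^{1/2}$, and let $H_r$ be the orthogonal Hadamard matrix of order $r$. Define
$$U=\begin{pmatrix}I_r\otimes Q&I_r\otimes D\\H_r\otimes D&-H_r\otimes Q\end{pmatrix}.$$
This matrix is orthogonal, since $Q$ and $D$ commute and $Q^2+D^2=I$. Its upper rows and its left columns each consist of $r$ copies of $\mathcal I$. Let $T$ be the set $T_s$ in copy $i$ of the left columns. Its leverages are as follows:

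- At upper vertices outside copy $i$, they are $0$.
- At the upper vertices $T_s$ of copy $i$, they are $1/K$.
- At lower vertices, they are at most $1/r$.

So $N\ell_T(v)\le2rn$, except possibly at the upper vertices $\mathcal I\setminus T_s$ of copy $i$. A vector on $T$ has the form $tx_s+z$ with $z\perp x_s$. By Lemma 4.4, its signal has energy at most $\frac4n\|z\|^2$ on those vertices. Thus $T$ is $(2rn,1-4/n)$-observable.

Since $Dx_s=0$, the signal with coefficient vector $x_s$ in copy $i$ equals $1/\sqrt K$ on the upper vertices $T_s$ of that copy, and is zero elsewhere.

Choose $i$ and $s$ uniformly and independently. Suppose that a nonadaptive scheme reads at most $rd/8$ vertices. With probability at least $3/4$, at most $d/2$ of them are upper vertices of copy $i$.

Condition on such a choice of $i$ and of the randomness of the scheme. The data then take at most $2^{d/2}$ values, while $s$ is still uniform among $2^d$ possibilities. The vectors $x_s$ are at mutual distance greater than $1$, so each output is within $1/2$ of at most one of them. The probability of success is therefore at most $\frac14+2^{-d/2}<\frac23$. □

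We turn to the threshold at one half.

**Theorem 4.6.** *Let $\kappa=\frac12+\Delta$ and assume (1). With probability at least $1-\delta$, we have $\|Ah\|\ge\frac14\sqrt\Delta\,\|h\|$ for every difference $h$ of two elements of $\mathbb O(K,m,\kappa)$.*

*Proof.* Let $T,T'$ be observable, and let $h$ be a unit vector on $T\cup T'$. Put
$$w=Uh,\qquad w'=1_{G_T}Uh_T+1_{G_{T'}}Uh_{T'\setminus T}.$$
Since $\|h_T\|+\|h_{T'\setminus T}\|\le\sqrt2$, we have
$$\|w-w'\|\le\sqrt{2(1-\kappa)}\le1-\Delta,\qquad\|w'\|_\infty\le\sqrt{2m/N}.$$

Let $B=8m/\Delta^2$ and $Z=\{v:Nw(v)^2>B\}$. Then $|Z|\le N/B$, so
$$\|w_Z\|\le1-\Delta+\sqrt{2m/B}=1-\Delta/2.$$
Thus for uniform $v$, the variable $Nw(v)^21\{v\notin Z\}$ lies in $[0,B]$ and has mean at least $\Delta/2$. Chernoff's inequality gives
$$P\left(\|Ah\|<\tfrac12\sqrt\Delta\right)\le\exp\left(-\frac{M\Delta^3}{128m}\right).\tag{6}$$

The operator norm of $A$ is at most $\sqrt N$. It therefore suffices to have $\|Ah\|\ge\frac12\sqrt\Delta$ on a $\frac14\sqrt{\Delta/N}$-net of the unit vectors supported on each $T\cup T'$. These nets need at most $(N+1)^{2K}(12\sqrt{N/\Delta})^{2K}$ points in total. A union bound with (6) completes the proof. □

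**Lemma 4.7.** *Let $r$ be a power of two. There is an orthogonal matrix of order $2r$ for which nonadaptive recovery of $\mathbb O(1,1,\frac12)$ requires at least $r/3$ samples.*

*Proof.* Take
$$U=\frac1{\sqrt2}\begin{pmatrix}H_r&H_r\\I&-I\end{pmatrix}.$$
Each single column is $(1,\frac12)$-observable. Columns $j$ and $r+j$ differ at one vertex only. For a uniformly chosen column, a scheme with $M$ samples misses that vertex with probability at least $1-M/r$. It then fails with probability at least $1/2$. Recovery therefore requires $(1-M/r)/2\le1/3$. □

It remains to treat adaptive sampling. We may assume $L\le N$, since otherwise all vertices can be read. Below, $C_0$ is large enough that $L$ exceeds every absolute constant involved.

**Lemma 4.8.** *There is a randomized adaptive procedure that reads at most $mL^{12}$ values of a vector $w$ and returns a set $S$ of at most $mL^3$ indices, with the following property. If $w=Ux+e$, where $x\in\mathbb O(K,m,\kappa)$, $\frac1{24}\le\|x\|\le1$ and $\|e\|\le L^{-2}$, then $\mathbb E\|x_S\|^2\ge L^{-2}$.*

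*Proof.* Round the entries of $x$ toward zero to multiples of $N^{-3}$, and absorb the change into $e$. It suffices to treat the rounded vector. For it, $\|x\|\ge1/25$ and $\|e\|\le2L^{-2}$. Write $f=Ux$ and $T=\operatorname{supp}x$.

*Step 1: choice of a level.* The energy of $f$ on $G_T$ is at least $\kappa/625$. Entries of magnitude below $1/N$ carry at most half of this amount. So there are a sign and a dyadic number $\tau\in[1/(2N),1]$ such that
$$|\{v\in G_T:\pm f(v)\ge\tau\}|\ge2\nu,\qquad\nu=\frac1{L\tau^2}.\tag{7}$$
There are at most $L$ possible pairs of sign and level. We give a procedure for each pair and return the union of the outputs. From now on, fix $\tau$ and the plus sign, and consider only instances that satisfy (7). Define
$$Y=\{w\ge3\tau/4\},\qquad Z=\{|e|>\tau/4\},\qquad R=\{v\in G_T:f(v)\ge\tau\}\setminus Z.$$
Then
$$R\subset Y,\qquad|Y|\le2L\nu,\qquad|Z|\le64L^{-3}\nu,\qquad|R|\ge\nu.\tag{8}$$

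*Step 2: supersets of $R$ with short descriptions.* Let $k^*$ be the least integer with $2^{k^*}\nu\ge N$. Then $1\le k^*<L$. We associate to $x$ sets $D_0,\dots,D_{k^*}$ such that
$$R\subset D_k,\qquad|D_k|\le4\cdot2^kL\nu,\tag{9}$$
and such that, as $x$ varies, $D_k$ takes at most $\exp(2^{-k}mL^3)$ values.

Take $D_0=\{f\ge\tau/2\}$. It has at most $4L\nu$ elements and is determined by at most $K\le m/\kappa$ pairs $(j,x_j)$. Note that $Y\setminus D_0\subset Z$. Take $D_{k^*}$ to be the set of all vertices.

For $0<k<k^*$, let $\theta_k=m/(2^k\nu)$, so that $\theta_k>m/N$. Any $v\in R$ gives $\tau^2\le\ell_T(v)\le m/N$. Hence $\theta_k/\tau^2=2^{-k}mL\ge1$.

Draw $j\in T$ with probability $x_j^2$ and form the vector $u_j/x_j$. With the remaining probability, form the zero vector. The entry at $v$ has mean $f(v)$ and second moment $\ell_T(v)$. If $\ell_T(v)\le\theta_k$, the average of $\lceil64\theta_k/\tau^2\rceil$ independent copies is within $\tau/4$ of $f(v)$ with probability at least $3/4$.

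Therefore the entrywise median $\hat f$ of $O(\ln N)$ such averages is, with positive probability, within $\tau/4$ of $f$ at all these vertices simultaneously. Fix one such $\hat f$ for each $x$, and set $D_k=\{\hat f\ge3\tau/4\}$. Then
$$R\subset D_k\subset D_0\cup\{v:\ell_T(v)>\theta_k\}.$$
The last set has at most $K/\theta_k\le2^kL\nu$ elements, which proves (9). The vector $\hat f$ is specified by $O(2^{-k}mL\ln N)$ pairs $(j,x_j)$, each with at most $3N^4$ possible values. This proves the bound on the number of sets.

*Step 3: a strategy for a known prior.* We use only answers of the form $1\{v\in Y\}$. There are finitely many instances $(x,Y,Z)$ and finitely many deterministic strategies. By the minimax theorem, it suffices to give a strategy for each prior distribution on the instances.

Given the answers so far, use the posterior distribution to define
$$\Psi=\sum_k2^k\,\mathsf H(D_k),\qquad J_v=\sum_k2^k\,\mathsf I\big(D_k;1\{v\in Y\}\big),$$
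where $\mathsf H$ is entropy and $\mathsf I$ is mutual information, in nats. Initially $\Psi\le mL^4$. Reading $v$ lowers $\Psi$ by $J_v$ in expectation. The strategy reads a vertex with $J_v\ge L^{-6}$ for as long as one exists. It therefore reads at most $mL^{10}$ vertices in expectation.

*Step 4: the posterior at the stopping time.* Write
$$\alpha_v=P(v\in R),\qquad h_v=P(v\in Y),\qquad d_{k,v}=P(v\in D_k).$$
By (8), $\sum_v\alpha_v\ge\nu$. Discard the vertices that satisfy any of the following conditions:

1. $h_v>16L\alpha_v$.
2. For some $k$, both $d_{k,v}\ge1/(64L)$ and $\alpha_v<2^{-k}L^{-4}$.
3. $P(v\in Y\setminus D_0)>L^{-2}\alpha_v$.

By (8), the sum of $\alpha_v$ over the first group is at most $\nu/8$, and over the third it is at most $64\nu/L$. By (9), at most $256\cdot2^kL^2\nu$ vertices have $d_{k,v}\ge1/(64L)$. So the sum over the second group is at most $256\nu/L$. Hence the set $F$ of remaining vertices has $|F|\ge\sum_{v\in F}\alpha_v\ge\nu/2$.

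Relative entropy dominates squared Hellinger distance. So if the events $\mathcal A$ and $\mathcal A'$ are determined by two random variables, the mutual information of those variables is at least
$$\left(\sqrt{P(\mathcal A\cap\mathcal A')}-\sqrt{P(\mathcal A)P(\mathcal A')}\right)^2.\tag{10}$$

Take $v\in F$, and let $k$ be the least index with $d_{k,v}\ge1/(64L)$. It exists because $d_{k^*,v}=1$. Since $v$ was not discarded, $\alpha_v\ge2^{-k}L^{-4}$.

Suppose that $k\ge1$. Then $d_{k-1,v}h_v\le\alpha_v/4$, whereas $P(v\in D_{k-1}\cap Y)\ge\alpha_v$. By (10),
$$J_v\ge2^{k-1}\alpha_v/4\ge L^{-4}/8.$$
This contradicts the stopping rule. So $k=0$, and $h_v\ge\alpha_v\ge L^{-4}$.

Now apply (10) to the events $v\notin D_0$ and $v\in Y$. This gives
$$\sqrt{(1-d_{0,v})h_v}\le L^{-1}\sqrt{\alpha_v}+L^{-3}\le2L^{-1}\sqrt{h_v}.$$
Thus $d_{0,v}\ge1-4L^{-2}$ for every $v\in F$.

*Step 5: the output.* The unit vector $\varphi=1_F/\sqrt{|F|}$ is known to the strategy. On $F\cap D_0$ we have $f\ge\tau/2$, and on $F\setminus D_0$ we use Cauchy–Schwarz. This yields
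$$\mathbb E\langle\varphi,f\rangle\ge\frac\tau2(1-4L^{-2})\sqrt{\nu/2}-\frac2L\ge\frac1{4\sqrt L}.$$
Output
$$S=\left\{j:|\langle\varphi,u_j\rangle|\ge\frac1{8\sqrt{LK}}\right\}.$$
Then $|S|\le64LK$ and $\langle\varphi,f\rangle\le\|x_S\|+1/(8\sqrt L)$. So $\mathbb E\|x_S\|\ge1/(8\sqrt L)$.

If the strategy has not stopped after $mL^{11}$ readings, abort it and output the empty set. This has probability at most $1/L$, so
$$\mathbb E\|x_S\|^2\ge\left(\frac1{8\sqrt L}-\frac1L\right)^2\ge L^{-2}.$$
Running over all signs and levels uses at most $mL^{12}$ readings and returns at most $64L^2K\le mL^3$ indices. □

**Theorem 4.9.** *Let $x\in\mathbb O(K,m,\kappa)$, and suppose that a $K$-sparse vector $z$ and a number $t$ with $\|x-z\|\le t$ are known. Let $\|e\|\le t/(2L^2)$. From $CmL^{18}\ln(2/\delta)$ adaptively chosen values of $Ux+e$, one can find a $K$-sparse $z'$ such that $\|x-z'\|\le t/2$ with probability at least $1-\delta$.*

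*Proof.* Rescale so that $t=1$. We can read values of $y=U(x-z)+e$, and $\|y\|\le2$.

For a known set $S$, we estimate $(U^\top y)_S$ as follows. Draw $v$ with probability $\ell_S(v)/|S|$, and form the vector
$$\frac{|S|\,y(v)}{\ell_S(v)}\,(U_{vj})_{j\in S}.$$
It is unbiased, and its second moment is at most $4|S|$. So the average $\zeta$ of $16|S|L^8$ copies is within $L^{-2}/2$ of $(U^\top y)_S$, except with probability $L^{-4}$. In that case, if $S\supset\operatorname{supp}z$, we have
$$y-U\zeta=Ux_{S^c}+e',\qquad\|e'\|\le L^{-2},\qquad\|z+\zeta-x\|\le\|x_{S^c}\|+L^{-2}.\tag{11}$$

Start with $S=\operatorname{supp}z$, so that $\|x_{S^c}\|\le1$. Repeat the following round $L^3$ times: compute $\zeta$, apply Lemma 4.8 to $y-U\zeta$, and add its output to $S$. Then compute $\zeta$ once more. Throughout, $|S|\le2mL^6$, so at most $mL^{18}$ values are read.

Consider a round in which (11) holds and $\|x_{S^c}\|\ge1/24$. It lowers $\|x_{S^c}\|^2$ by at least $L^{-2}$ in expectation. So the expected number of such rounds is at most $L^2$, and all $L^3$ rounds are of this kind with probability at most $1/L$. Some estimate $\zeta$ fails with probability at most $2/L$. Hence, with probability at least $3/4$, the final vector $z+\zeta$ is within $1/12$ of $x$.

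Run this procedure $C\ln(2/\delta)$ times independently. With probability at least $1-\delta$, more than half of the results are within $1/12$ of $x$. Select a result that is within $1/6$ of more than half of the results. It is within $1/4$ of $x$. Keeping its $K$ largest entries at most doubles the error. □

We can now assemble Theorem 3.1.

For (a), choose $b\ge4$ with $4/2^b\le1-\kappa$. Apply Theorem 4.5 with $K\le r<2K$, and then Lemma 4.2. The graph has at most $8nK^2$ vertices, the supports are $(4nK,\kappa)$-observable, and more than $\frac18K^{1+1/(8b+24)}$ samples are needed. So (a) holds with $C_\kappa=8n$ and any $c<1/(8b+24)$.

Part (b) follows from Theorem 4.6, since $\|A(x^*-x)\|\le2\|e\|$. Part (c) follows from Lemmas 4.7 and 4.2.

For (d), start from $z=0$ and $t=1$. Apply Theorem 4.9 a total of $\lceil\log_2(1/\epsilon)\rceil$ times, halving $t$ each time and dividing $\delta$ equally among the applications.

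## 5 Conclusion

For general graphs, compressed sensing cannot match the oracle that knows the support. When signals keep a fixed fraction above one half of their energy on vertices of low leverage, random sampling works at a polynomial price, and a polynomial price can be unavoidable. At one half, it may fail to compress at all. Adaptive sampling reduces the price to a polylogarithmic factor in both regimes.

Three questions remain open:

1. The exact worst-case price above one half, which lies between $K^c$ and $K\ln N$, up to constants.
2. Efficient versions of the schemes in (b) and (d), for which we have bounded only the number of samples.
3. Whether the gap in (a) occurs on geometric sensor graphs, since our examples are dense weighted graphs.

## References

[1] E. Candès and J. Romberg, "Sparsity and incoherence in compressive sampling," *Inverse Problems*, vol. 23, 2007.

[2] E. Candès and Y. Plan, "A probabilistic and RIPless theory of compressed sensing," *IEEE Trans. Inform. Theory*, vol. 57, 2011.

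[3] W. Burstein, A. Iosevich, and B. Krause, "Fourier ratio and restricted isometry via entropic descent," arXiv:2609.22568, 2026.

[4] X. Zhu and M. Rabbat, "Graph spectral compressed sensing," McGill University, Tech. Rep., 2011.

[5] H. Rauhut and R. Ward, "Interpolation via weighted $\ell_1$ minimization," *Appl. Comput. Harmon. Anal.*, vol. 40, 2016.

[6] F. Dai, J. Ran, and V. N. Temlyakov, "Basis selection, universal sampling discretization, and sampling recovery," arXiv:2611.10402, 2026.

[7] G. Lecué and S. Mendelson, "Sparse recovery under weak moment assumptions," *J. Eur. Math. Soc.*, vol. 19, 2017.

[8] G. Puy, N. Tremblay, R. Gribonval, and P. Vandergheynst, "Random sampling of bandlimited signals on graphs," *Appl. Comput. Harmon. Anal.*, vol. 44, 2018.

[9] B. Adcock, C. Boyer, and S. Brugiapaglia, "On oracle-type local recovery guarantees in compressed sensing," *Information and Inference*, vol. 10, 2021.

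[10] J. Błasiok, P. Lopatto, K. Luh, J. Marcinek, and S. Rao, "An improved lower bound for sparse reconstruction from subsampled Hadamard matrices," in *Proc. FOCS*, 2019.

[11] M. Davenport, A. Massimino, D. Needell, and T. Woolf, "Constrained adaptive sensing," *IEEE Trans. Signal Process.*, vol. 64, 2016.

[12] L. Golowich, "From Grassmannian to simplicial high-dimensional expanders," in *Proc. FOCS*, 2023.

[13] S. Mao, "Abelian Cayley high-dimensional expanders with polylogarithmic degree," preprint, 2026. Cited from memory; no proof here depends on it.

[14] P. Beelen, S. Ghorpade, and T. Høholdt, "Affine Grassmann codes," *IEEE Trans. Inform. Theory*, vol. 56, 2010.

[15] K. Clarkson, E. Hazan, and D. Woodruff, "Sublinear optimization for machine learning," *J. ACM*, vol. 59, 2012.

[16] D. Russo and B. Van Roy, "An information-theoretic analysis of Thompson sampling," *J. Mach. Learn. Res.*, vol. 17, 2016.

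[17] J. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[18] N. Srivastava and R. Vershynin, "Covariance estimation for distributions with $2+\varepsilon$ moments," *Ann. Probab.*, vol. 41, 2013.

[19] A. Garcia and H. Stichtenoth, "A tower of Artin–Schreier extensions of function fields attaining the Drinfeld–Vlăduţ bound," *Invent. Math.*, vol. 121, 1995.
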